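\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}^+}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\title{Partial causal detectability of uncertain linear descriptor systems
and existence of nonlinear functional ODE estimators}
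\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaiswal, Berger, and Tomar proved that a known linear descriptor system has a
linear functional ODE estimator if, and only if, it is partially causal
detectable. We extend this theorem to nonlinear time-invariant estimators and to
plants which are only known to lie in a given family of systems of the same size.
The estimator must still converge from each of its initial states. Partial causal
detectability of a family is characterized by two rank conditions on pairs of
members. For every family, it is necessary for the existence of an estimator with
locally Lipschitz dynamics and continuous output map. It is also sufficient for
tame families, a class which contains all countable families as well as
uncountable families that satisfy a uniformity condition. The estimator can then
be chosen smooth, with an order depending only on the dimensions. It converges for
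all noise-free, locally bounded measurements, without stability or excitation
assumptions. Examples show that linear estimators are not enough even for two
plants, and that tameness cannot be omitted.
\end{abstract}

\section{Introduction}
The plants in this paper are linear time-invariant descriptor systems
\begin{equation}\label{dls}
\tfrac{d}{dt}Ex(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad z(t)=Kx(t),
\end{equation}
with semistate $x(t)\in\R^n$, input $u(t)\in\R^l$, output $y(t)\in\R^p$, and
functional $z(t)\in\R^r$. The matrices $E,A\in\R^{m\times n}$ may be rectangular.
A solution consists of locally integrable functions on $\R$ such that $Ex$ is
locally absolutely continuous and \eqref{dls} holds almost everywhere. In terms
of the measured signal $v=(u,y)$, of dimension $q=l+p$, the system reads
\begin{equation}\label{bar}
\tfrac{d}{dt}\bar Ex=\bar Ax+\bar Bv,\quad z=Kx,\qquad
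\bar E=\begin{bmatrix}E\\0\end{bmatrix},\
\bar A=\begin{bmatrix}A\\C\end{bmatrix},\
\bar B=\begin{bmatrix}B&0\\D&-I\end{bmatrix}.
\end{equation}
We identify \eqref{dls} with the tuple $\Sigma=(E,A,B,C,D,K)$ and write
$\B_\Sigma$ for the set of all pairs $(v,z)$ which occur in its solutions.

We do not assume that $\Sigma$ is known. We only know that it belongs to a
\emph{family} $\Theta$, that is, a nonempty set of tuples of the same size. The
task is to estimate $z$ from $v$ by one system of ordinary differential equations
(ODEs) which works for all members of $\Theta$. Two classes of such systems will
be compared:
\begin{enumerate}
\item[(i)] linear systems
\begin{equation}\label{lin}
\dot w=Nw+Hv,\qquad \hat z=Rw+Mv;
\end{equation}
\item[(ii)] nonlinear systems, with $f$ locally Lipschitz and $h$ continuous,
\begin{equation}\label{nonlin}
\dot w=f(w,v),\qquad \hat z=h(w,v).
\end{equation}
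\end{enumerate}
In both cases $w(t)\in\R^s$, and the initial state $w(0)$ is arbitrary.

For a known plant and linear estimators the existence problem is settled. The
case $K=I$ goes back to Hou and M\"uller \cite{HM} and Berger and Reis \cite{BR}.
For general $K$, Jaiswal, Berger, and Tomar \cite{JBT} showed that partial causal
detectability is necessary and sufficient. For state space systems with unknown
inputs, the corresponding theory is due to Hautus \cite{Hau}, with recent
characterizations by Di Loreto and \'Eb\'erard \cite{DE} and Darouach \cite{Dar}.

For uncertain plants, the closest work that we know concerns the simultaneous
observation of finitely many state space systems. Common linear observers were
studied by Yao, Darouach, and Schaefers \cite{YDS} and by Moreno \cite{Mor}, and
algebraic design methods are given in \cite{MPT}. Adaptive observers such as
those in \cite{Kre,Tyu} are nonlinear and rely on excitation conditions. A moving
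horizon scheme for discrete-time systems which needs no informative data is
developed in \cite{MKZ}. We are not aware of an exact condition for the existence
of an estimator \eqref{nonlin} which converges from all initial states for a
family of systems \eqref{dls}.

In this article we obtain such a condition for a large class of families. Two
plants have to agree in two respects. Equal measurements must give asymptotically
equal functionals, and equal jumps of the measurement must give equal jumps of
the functional. The second requirement is the form which causality takes for a
family. Theorem~\ref{main} shows that these conditions are necessary for every
family, and sufficient for every tame family (Definition~\ref{tame}) when $v$ is
noise-free and locally bounded. All countable families are tame. For a single
plant we recover the theorem of \cite{JBT} and find that nonlinear estimators
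bring no gain. For two plants they already do. As an application, an unknown
system $\dot\xi=A_0\xi+B_0u$, $y=C_0\xi$ from any given set of systems of the
same size admits an estimator for $\dot y$ if, and only if, $C_0B_0$ is the same
throughout the set.

Several ingredients of the construction are borrowed. Filtered regressors are
standard in adaptive observation \cite{Kre}. Morse \cite{Morse} ranks a continuum
of models through one Gram matrix and lets them share one state. Choosing the
first unrefuted hypothesis in a list is Gold's identification by enumeration
\cite{Gold}. The main difficulty here is that, with arbitrary initial states, the
data stored in the estimator are never exact, while $z$ may depend on derivatives
of $v$ when two plants are compared. It is overcome by the energy-dependent weight
in Lemma~\ref{key}.

Section~\ref{sec:pre} contains algebraic tools and this lemma.
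Section~\ref{sec:causal} introduces and characterizes partial causal
detectability of families. The main theorem is proved in Section~\ref{sec:est}.
Section~\ref{sec:ex} presents examples, and Section~\ref{sec:con} concludes.

Our notation is as follows. We write $\partial=d/dt$, understood in the sense of
distributions, and $\Cp=\{\lambda\in\mathbb C\mid\operatorname{Re}\lambda\ge0\}$.
A polynomial is Hurwitz if it has no zero in $\Cp$. Families, and sets of
polynomial matrices of bounded degree, carry the Euclidean topology of their
coefficients. A set is $\sigma$-compact if it is a countable union of compact
sets. The Moore--Penrose inverse of $G$ is $G^+$, and
$\sat(a)=\min\{1,\max\{0,a\}\}$. Estimates and limits for measurable signals are
understood up to null sets. The letter $c$ denotes constants which may change
from line to line.

\section{Preliminaries}\label{sec:pre}
We start with the result to be extended. In \cite{JBT}, a system $\Sigma$ is
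called partially causal detectable if $(v,z),(v,z')\in\B_\Sigma$ implies
$z-z'\to0$, and $z$ can be expressed without derivatives of $v$.

\begin{theorem}[{\cite[Sec.~4]{JBT}}]\label{jbt}
A system $\Sigma$ is partially causal detectable in this sense if, and only if,
there is a system \eqref{lin} with $\hat z-z\to0$ for all $(v,z)\in\B_\Sigma$ and
all $w(0)$.
\end{theorem}

The next facts are standard consequences of the Smith and Kronecker forms; see
\cite{Kai,PW}.

\begin{proposition}\label{std}
Let $P$ be a real polynomial matrix, and let the rows of $X$ be a basis of the
module of polynomial rows which annihilate $P$ from the left.
\begin{enumerate}
\item[(a)] For smooth $g$, the equation $P(\partial)x=g$ has a smooth solution
if, and only if, $X(\partial)g=0$.
\item[(b)] A polynomial row annihilates all smooth solutions of $P(\partial)x=0$
if, and only if, it is a polynomial left multiple of $P$.
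\item[(c)] If $P=\lambda E-A$, then $X$ can be chosen so that its row degrees
sum to at most $\rank E$.
\end{enumerate}
\end{proposition}

The following lemma is also known in substance; compare \cite{VW} and the rank
test recalled in \cite[Sec.~2]{JBT}. We include its short proof.

\begin{lemma}\label{det}
Let $E,A\in\R^{m\times k}$ and $K\in\R^{r\times k}$. Let $T(\lambda)$ be the
block matrix with $k$ diagonal blocks $\lambda E-A$, blocks $E$ on the first
subdiagonal, and zeros elsewhere. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $Kx\to0$ for every smooth solution of $E\dot x=Ax$.
\item[(b)] For all $\lambda\in\Cp$,
\begin{equation}\label{rank1}
\rank\begin{bmatrix}T(\lambda)\\ \begin{matrix}0&\cdots&0&K\end{matrix}\end{bmatrix}
=\rank T(\lambda).
\end{equation}
\item[(c)] $\chi K=X(\lambda E-A)$ for a monic Hurwitz polynomial $\chi$ and a
polynomial matrix $X$.
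\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $(x_1,\dots,x_k)\in\ker T(\lambda_0)$ correspond to the complex
solutions $x(t)=e^{\lambda_0t}\sum_jx_jt^{k-j}/(k-j)!$. By shift invariance, (b)
says that $Kx=0$ for all these solutions when $\lambda_0\in\Cp$. Hence
(a)$\Rightarrow$(b), and (c)$\Rightarrow$(a) is clear.

Assume (b), and let $U(\lambda E-A)V$ be the Smith form. Let $d_i$ be its
diagonal entry in column $i$, with $d_i=0$ for a zero column, and let $V_i$ be
column $i$ of $V$. If $\lambda_0\in\Cp$, $1\le j\le k$, and
$(\lambda-\lambda_0)^j$ divides $d_i$, then $V_i(\partial)t^{j-1}e^{\lambda_0t}$
is a solution of the above form. Thus $(\lambda-\lambda_0)^j$ divides $KV_i$. In
particular, $KV_i=0$ if $d_i=0$. Let $\chi$ be the product of the maximal monic
Hurwitz factors of the nonzero $d_i$, which have degree at most $k$. Then $d_i$
divides $\chi KV_i$ for every $i$, and (c) follows.
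\end{proof}

The last lemma of this section will allow us to conclude that an error is small
although it involves derivatives of a residual.

\begin{lemma}\label{key}
Let $\varrho$ be locally absolutely continuous on $[0,\infty)$ with
$\dot\varrho\ge1$, and let $c_0>0$. Let $\mathcal C$ be a compact set of pairs
$(\chi,X)$, where $\chi$ is monic and Hurwitz of a fixed degree and $X$ is a
polynomial matrix of fixed size and bounded degree. Then there is a constant $c$
with the following property. Let $T>0$, let $\delta$ be absolutely continuous on
$[0,T]$, and let $e\in L^2(0,T)$. If $\chi(\partial)\delta=X(\partial)e$ on
$(0,T)$ for some $(\chi,X)\in\mathcal C$, and
\begin{equation}\label{keyhyp}
|\delta(0)|\le c_0,\qquad |\dot\delta|^2\le c_0(1+|\varrho|)\dot\varrho,\qquad
\int_0^T\exp(\varrho)\,|e|^2\,dt\le c_0,
\end{equation}
then $|\delta(T)|\le c/(1+T)$.
\end{lemma}

\begin{proof}
All constants below depend only on $\varrho$, $c_0$, and $\mathcal C$. By
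\eqref{keyhyp}, $\delta$ is uniformly bounded on each bounded interval. So we may
assume $T\ge2$ and $\varrho(T-1)\ge T/2$.

\step{1} Write $X=\chi X_0+X_1$ with $\deg X_1<\deg\chi$. Then
\[
\delta=X_0(\partial)e+\delta_1+\delta_0,
\]
where $\delta_1$ is the convolution of $e$ with the impulse response of
$X_1/\chi$, and $\chi(\partial)\delta_0=0$. By compactness there is
$a\in(0,\frac12)$ such that these impulse responses, and the solutions of
$\chi(\partial)\delta_0=0$ with initial values of norm one, are bounded by
$c\exp(-at)$. Since $\varrho(t)\ge\varrho(0)+t$, the Cauchy--Schwarz inequality
gives $|\delta_1(t)|\le c\exp(-at)$.

Let $d$ bound the degrees of the $X_0$. The function
$\delta_0=\delta-\delta_1-X_0(\partial)e$ is uniformly bounded in the Sobolev
space $H^{-d}(0,1)$. The solutions with initial values of norm one form a compact
subset of this space which does not contain zero. Hence the initial values of
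$\delta_0$ are uniformly bounded, and $|\delta_0(t)|\le c\exp(-at)$.

\step{2} The function $t\mapsto T-t-\varrho(t)^{-4}$ is nonnegative at $T-1$ and
negative at $T$. Let $S$ be its largest zero in $[T-1,T]$. Then
$T-S=\varrho(S)^{-4}$ and $\varrho(t)<(T-t)^{-1/4}$ on $(S,T)$. Therefore
$\int_S^T\varrho^3dt\le4/\varrho(S)$, and
\[
\int_S^T|\dot\delta|\,dt\le c\Big(\int_S^T\frac{\dot\varrho}{\varrho^2}\,dt\Big)^{1/2}
\Big(\int_S^T\varrho^3\,dt\Big)^{1/2}\le\frac{c}{\varrho(S)} .
\]

\step{3} Rescale a fixed nonnegative function in $C_c^\infty(0,1)$ to a test
function $\vartheta$ on $(S,T)$ with integral one. Integration by parts yields
\[
\Big|\int\vartheta\,X_0(\partial)e\Big|\le c\,(T-S)^{-d-1/2}\|e\|_{L^2(S,T)}
\le c\,\varrho(S)^{4d+2}\exp(-\varrho(S)/2)\le\frac{c}{\varrho(S)} .
\]
By Step~2, $\delta(T)$ differs from $\int\vartheta\delta$ by at most
$c/\varrho(S)$. With Step~1 we obtain $|\delta(T)|\le c/\varrho(S)+c\exp(-aT)$.
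Since $\varrho(S)\ge T/2$, the claim follows.
\end{proof}

\section{Partial causality of a family}\label{sec:causal}
We first attach a subspace to each plant. Let $\mathcal V^*$ and $\mathcal W^*$
be the limits of the generalized Wong sequences
\[
\mathcal V^0=\R^n,\quad \mathcal V^{i+1}=\bar A^{-1}(\bar E\mathcal V^i+\im\bar B),
\qquad
\mathcal W^0=\{0\},\quad \mathcal W^{i+1}=\bar E^{-1}(\bar A\mathcal W^i)\cap\ker K .
\]

\begin{definition}
The \emph{jump space} of $\Sigma$ is
\[
\T_\Sigma=\{(v,Kx)\in\R^{q+r}\mid \bar Ex\in\bar A\mathcal W^*,\
\bar Ax+\bar Bv\in\bar E\mathcal V^*\}.
\]
\end{definition}

By the next lemma, $\T_\Sigma$ consists of the directions in which $(v,z)$ can
move arbitrarily fast. It is the fiber at infinity of the vector bundle which
Martin and Hermann \cite{MH} associate with a linear system.

\begin{lemma}\label{kernel}
For each $\Sigma$ there is a polynomial matrix $S$ with the following properties.
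\begin{enumerate}
\item[(a)] Every $\omega\in\B_\Sigma$ satisfies $S(\partial)\omega=0$. Every
smooth $\omega$ with $S(\partial)\omega=0$ comes from a smooth solution of
\eqref{dls}.
\item[(b)] The row degrees of $S$ sum to at most $n$. The matrix $J$ of leading
row coefficients has full row rank, and $\ker J=\T_\Sigma$.
\item[(c)] For each $\omega_0\in\T_\Sigma$ there is a polynomial vector
$\Omega=\omega_0\lambda^k+(\text{lower powers})$ such that
$\Omega(\partial)g\in\B_\Sigma$ for all smooth scalar functions $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{std} to the pencil obtained by stacking
$\lambda\bar E-\bar A$ and $K$. The matrix $X\diag(\bar B,I)$ satisfies (a) and
the degree bound. As long as the leading coefficients of its nonzero rows are
dependent, a unimodular row operation lowers the degree of a row or makes the row
zero. Deleting zero rows, we obtain $S$, with row degrees $d_i$ and with $J$ of
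full row rank.

Now work over the field of formal Laurent series in $\lambda^{-1}$. There,
$\omega=(v,z)$ satisfies $S\omega=0$ if, and only if,
\begin{equation}\label{laurent}
(\lambda\bar E-\bar A)x=\bar Bv,\qquad z=Kx
\end{equation}
has a solution $x$. Let $\T$ be the set of constant terms of those $\omega$ which
satisfy $S\omega=0$ and contain no positive powers of $\lambda$. Since
$\tilde S=\diag(\lambda^{-d_i})S=J+O(\lambda^{-1})$, we have $\T\subseteq\ker J$.
Conversely, for $\omega_0\in\ker J$ the rational vector
$\omega_0-J^+(\tilde SJ^+)^{-1}\tilde S\omega_0$ is annihilated by $S$ and equals
$\omega_0+O(\lambda^{-1})$. Thus $\T=\ker J$. Multiplying this vector by a monic
common denominator gives $\Omega$.

Finally, the coefficients of $\lambda^k$ in \eqref{laurent} satisfy
$\bar Ex_{k-1}=\bar Ax_k+\bar Bv_k$ and $z_k=Kx_k$. Here $v_k=0$ and $z_k=0$ for
$k>0$, and $x_k=0$ for large $k$. The equations for $k\ge1$ can be fulfilled
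exactly when $\bar Ex_0\in\bar A\mathcal W^*$. Those for $k\le0$ can be fulfilled
exactly when $\bar Ax_0+\bar Bv_0\in\bar E\mathcal V^*$. Hence $\T=\T_\Sigma$.
\end{proof}

\begin{definition}\label{pcd}
A family $\Theta$ is \emph{partially detectable} if, for all
$\Sigma_1,\Sigma_2\in\Theta$ (possibly equal),
\[
(v,z_1)\in\B_{\Sigma_1},\ (v,z_2)\in\B_{\Sigma_2}\quad\Longrightarrow\quad z_1-z_2\to0 .
\]
It is \emph{partially causal} if, for all $\Sigma_1,\Sigma_2\in\Theta$,
\[
(v_0,z_1)\in\T_{\Sigma_1},\ (v_0,z_2)\in\T_{\Sigma_2}\quad\Longrightarrow\quad z_1=z_2 .
\]
It is \emph{partially causal detectable} if it has both properties.
\end{definition}

For a single plant this agrees with the notion of \cite{JBT}; see
Corollary~\ref{single}. A \emph{relation} of $\Sigma$ is a pair $(\chi,Y)$,
consisting of a monic Hurwitz polynomial and a polynomial matrix, such that
$\chi(\partial)z=Y(\partial)v$ for all $(v,z)\in\B_\Sigma$. We do not require
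$Y/\chi$ to be proper.

\begin{theorem}\label{char}
For a family $\Theta$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\Theta$ is partially detectable.
\item[(ii)] The first implication in Definition~\ref{pcd} holds for smooth
solutions.
\item[(iii)] For all $\Sigma_1,\Sigma_2\in\Theta$, the rank condition
\eqref{rank1} holds on $\Cp$ with $E,A,K$ replaced by
\[
\begin{bmatrix}\bar E_1&0&0\\0&\bar E_2&0\end{bmatrix},\qquad
\begin{bmatrix}\bar A_1&0&\bar B_1\\0&\bar A_2&\bar B_2\end{bmatrix},\qquad
\begin{bmatrix}K_1&-K_2&0\end{bmatrix}.
\]
\item[(iv)] Any two members of $\Theta$ have a common relation.
\end{enumerate}
Moreover, $\Theta$ is partially causal if, and only if, for all
$\Sigma_1,\Sigma_2\in\Theta$,
\begin{equation}\label{rank2}
\rank\begin{bmatrix}V_1&V_2\\Z_1&Z_2\end{bmatrix}=\rank\begin{bmatrix}V_1&V_2\end{bmatrix},
\qquad\text{where }\ \T_{\Sigma_i}=\im\begin{bmatrix}V_i\\Z_i\end{bmatrix}
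\text{ and $V_i$ has $q$ rows.}
\end{equation}
\end{theorem}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear, and
(ii)$\Rightarrow$(iii) is Lemma~\ref{det} for the variable $(x_1,x_2,v)$. Under
(iii), Lemma~\ref{det}(c) provides $\chi$, $X_1$, and $X_2$ with
\[
\chi K_1=X_1(\lambda\bar E_1-\bar A_1),\qquad
\chi K_2=-X_2(\lambda\bar E_2-\bar A_2),\qquad X_1\bar B_1=-X_2\bar B_2 .
\]
Then $(\chi,X_1\bar B_1)$ is a common relation. Finally, \eqref{rank2} says that
$V_1a_1=V_2a_2$ implies $Z_1a_1=Z_2a_2$.
\end{proof}

For uncountable families we need some uniformity in statement (iv).

\begin{definition}\label{tame}
A family is \emph{uniformly partially detectable} if there is a compact set of
pairs $(\chi,Y)$, with $\chi$ monic and Hurwitz of a fixed degree and $Y$ of
bounded degree, which contains a common relation for any two members. A family is
\emph{tame} if it is a countable union of compact subfamilies, each of which
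either consists of one system, or is uniformly partially detectable and has a
constant jump space.
\end{definition}

Every countable family is tame, and no uniformity between different subfamilies
is required. For state space systems ($E=I$) we have $\T_\Sigma=\{(u,Du,0)\}$, so
the jump space is constant whenever $D$ is known.

Next we describe a plant in the form which the estimator will use. If
$\{\Sigma\}$ is partially causal, then
\begin{equation}\label{GM}
\T_\Sigma=\{(v,Mv)\mid Gv=0\}
\end{equation}
for a matrix $M$ and a matrix $G$ of full row rank, possibly with no rows.

\begin{definition}
Given \eqref{GM}, a \emph{model} of $\Sigma$ is a triple $(W,\chi,P)$ such that
\begin{enumerate}
\item[(M1)] $W=G\lambda^n+(\text{lower powers})$ and $P$ are polynomial matrices,
$\deg P<n$, and $\chi$ is a monic Hurwitz polynomial of degree $n$;
\item[(M2)] $W(\partial)v=0$ and $\chi(\partial)(z-Mv)=P(\partial)v$ for all
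$(v,z)\in\B_\Sigma$;
\item[(M3)] if a polynomial row $a$ satisfies $a(\partial)v=0$ for all
$(v,z)\in\B_\Sigma$, then $(\lambda+1)^na$ is a polynomial left multiple of $W$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{models}
Fix $G$ of full row rank and $M$. If $\Sigma$ satisfies \eqref{GM} and
$\{\Sigma\}$ is partially detectable, then $\Sigma$ has a model. For a compact
family of such systems, the set of all models of its members is $\sigma$-compact.
\end{lemma}

\begin{proof}
\step{1} Take $S$ and $J$ from Lemma~\ref{kernel}. For a row
$\sum_{k=0}^dS_k\lambda^k$ of $S$, the corresponding equation for $\omega=(v,z)$
holds if, and only if, there are locally absolutely continuous functions with
\[
\dot\xi_1=S_0\omega,\qquad \dot\xi_{k+1}=\xi_k+S_k\omega\quad(1\le k<d),\qquad
0=\xi_d+S_d\omega .
\]
For $d=0$ this is to be read as $0=S_0\omega$. Collecting all rows gives an
observable state representation of dimension $n_0\le n$ whose algebraic equation
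has the coefficient $J$ in front of $\omega$. The matrices $J$ and
$\left[\begin{smallmatrix}M&-I\\G&0\end{smallmatrix}\right]$ have full row rank
and the same kernel, so they differ by an invertible left factor. Applying this
factor and substituting for $z$, we obtain
\begin{equation}\label{normal}
\dot\xi=F\xi+H_0v,\qquad 0=L\xi+Gv,\qquad z=R\xi+Mv ,
\end{equation}
where $\left(\left[\begin{smallmatrix}R\\L\end{smallmatrix}\right],F\right)$ is
observable. Every element of $\B_\Sigma$ satisfies \eqref{normal} for some $\xi$,
and every smooth solution of \eqref{normal} gives an element of $\B_\Sigma$.

\step{2} Suppose that $F\xi_0=\lambda_0\xi_0$ and $L\xi_0=0$ with
$\lambda_0\in\Cp$. The real and imaginary parts of $(0,e^{\lambda_0t}R\xi_0)$
belong to $\B_\Sigma$. Partial detectability gives $R\xi_0=0$, so $\xi_0=0$. Thus
$(L,F)$ is detectable. Choose $U$ such that $N=F+UL$ is Hurwitz and all
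observable eigenvalues of $(L,N)$ equal $-1$. Then $L(N+I)^n=0$, and the first
equation in \eqref{normal} can be replaced by $\dot\xi=N\xi+Hv$ with $H=H_0+UG$.
Set
\begin{gather*}
W=(\lambda+1)^n\big(G+L(\lambda I-N)^{-1}H\big)
=(\lambda+1)^nG+\sum_{k=1}^n(\lambda+1)^{n-k}L(N+I)^{k-1}H,\\
\chi=(\lambda+1)^{n-n_0}\det(\lambda I-N),\qquad P=\chi R(\lambda I-N)^{-1}H .
\end{gather*}
Then (M1) holds. Applying $(\partial+1)^n$ to the second equation of
\eqref{normal} and $\chi(\partial)$ to the third gives (M2). For $a$ as in (M3),
Proposition~\ref{std}(b) yields polynomial rows $X_0,X$ with
$X_0(\lambda I-N)+XL=0$ and $a=XG-X_0H$. Hence $(\lambda+1)^na=XW$.

\step{3} Consider each of (M1)--(M3) as a condition on $(\Sigma,W,\chi,P)$.
Condition (M1) defines a locally closed set. By Proposition~\ref{std}(b), (M2)
asserts that a polynomial multiplier exists. It therefore defines a countable
union of projections of closed sets, one for each degree of the multiplier.

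By Proposition~\ref{std}(b),(c), it suffices to test (M3) on the rows $a=X\bar B$
with $X(\lambda\bar E-\bar A)=0$ and $\deg X\le n$. The multiplier of $W$ then
has degree at most $n$, since $G$ has full row rank. So (M3) is a first-order
condition on finitely many real coefficients, and by the Tarski--Seidenberg
theorem \cite{BCR} it defines a semialgebraic set. Such a set is a finite union
of locally closed sets.

All three sets are thus $\sigma$-compact. This property is preserved when we
intersect them, restrict $\Sigma$ to a compact set, and project onto
$(W,\chi,P)$.
\end{proof}

\begin{lemma}\label{pair}
For $i=1,2$, let $(W_i,\chi_i,P_i)$ be a model of $\Sigma_i$ with matrices
$G_i,M_i$, and let $(\chi,Y)$ be a common relation. There are polynomial matrices
$X_1,X_2$ such that
\[
\big((\lambda+1)^n\chi\chi_1\chi_2\big)(\partial)\,(z_1-z_2)
=(X_1W_1+X_2W_2)(\partial)\,v
\]
for arbitrary signals $v,z_1,z_2$ with
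$\chi_i(\partial)(z_i-M_iv)=P_i(\partial)v$. For fixed $G_i,M_i$, the degrees and
coefficients of $X_1,X_2$ stay bounded if those of the models and of $(\chi,Y)$
do.
\end{lemma}

\begin{proof}
Put $a_i=\chi(\chi_iM_i+P_i)-\chi_iY$. For signals as in the statement,
\[
\chi_i(\partial)\big(\chi(\partial)z_i-Y(\partial)v\big)=a_i(\partial)v .
\]
In particular $a_i(\partial)v=0$ on $\B_{\Sigma_i}$, so (M3) gives
$(\lambda+1)^na_i=X_i'W_i$. Take $X_1=\chi_2X_1'$ and $X_2=-\chi_1X_2'$. The
bounds follow because $X_i'$ is the quotient of $(\lambda+1)^na_iG_i^+$ by the
monic matrix polynomial $W_iG_i^+$.
\end{proof}

\section{Functional ODE estimator}\label{sec:est}

\begin{definition}\label{est}
A system \eqref{nonlin} is a \emph{functional ODE estimator} for $\Theta$ if the
following holds for every $\Sigma\in\Theta$, every $(v,z)\in\B_\Sigma$ with $v$
locally essentially bounded, and every $w(0)\in\R^s$: the solution $w$ exists on
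$[0,\infty)$, and $\hat z(t)-z(t)\to0$ as $t\to\infty$.
\end{definition}

Necessity rests on a Baire category argument. It shows that an estimator has an
open set of states from which it never makes a large error.

\begin{lemma}\label{lock}
Let $\Xi$ be a nonempty compact metric space, and let $\Omega_\theta$,
$\theta\in\Xi$, be polynomial vectors of bounded degree which depend continuously
on $\theta$. Suppose that \eqref{nonlin} has global solutions with $\hat z-z\to0$
for all $w(0)$ and all signals $(v,z)=\Omega_\theta(\partial)g$ with
$\theta\in\Xi$ and $g$ smooth. Then there is a nonempty open set
$O\subseteq\Xi\times\R^s$, forward invariant under $\dot\theta=0$,
$\dot w=f(w,0)$, such that
\begin{equation}\label{lockeq}
(\theta,w(0))\in O,\quad g\in C_c^\infty(0,\infty)\quad\Longrightarrow\quad
|\hat z(t)-z(t)|\le1\ \text{ for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $g$ and $T$, the map $(\theta,w(0))\mapsto(\theta,w(T))$ is continuous.
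It is also open, by continuous dependence in backward time.

Suppose that no nonempty open set satisfies \eqref{lockeq}. We construct
decreasing compact sets $Z_k\subseteq\Xi\times\R^s$ with nonempty interior, times
$T_k\ge k$, and functions $g_k\in C_c^\infty(0,T_k)$. Start with any such $Z_1$,
$T_1=1$, and $g_1=0$. Under $g_k$, the interior of $Z_k$ is mapped at time $T_k$
onto an open set. At some point of this set \eqref{lockeq} fails, for some
function $g$. Put $g_{k+1}=g_k+g(\cdot-T_k)$. By time invariance, the error under
$g_{k+1}$ exceeds $1$ at a time $t_k\ge T_k$ for some initial point in the
interior of $Z_k$. The same is true on a compact neighborhood
$Z_{k+1}\subseteq Z_k$ of this point. Choose $T_{k+1}>t_k+1$ beyond the support
of $g_{k+1}$.

For an initial point in $\bigcap_kZ_k$ and the smooth function $\lim_kg_k$, the
error is continuous and exceeds $1$ at every $t_k$. This is a contradiction, so
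some nonempty open set satisfies \eqref{lockeq}. The union of its forward images
under the flow with $v=0$ is open and forward invariant, and it still satisfies
\eqref{lockeq}.
\end{proof}

We can now prove the main result. Put $\kappa=(n+1)q+n$.

\begin{theorem}\label{main}
For a tame family $\Theta$, and in particular for every countable family, the
following statements are equivalent:
\begin{enumerate}
\item[(i)] $\Theta$ is partially causal detectable.
\item[(ii)] There exists a functional ODE estimator for $\Theta$.
\item[(iii)] There exists a functional ODE estimator for $\Theta$ with $f$ and
$h$ of class $C^\infty$ and of order $s=2+n(q+r)+\kappa(\kappa+1)/2$.
\end{enumerate}
The implication (ii)$\Rightarrow$(i) holds for every family.
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(ii) is trivial.

\medskip\noindent
(ii)$\Rightarrow$(i): Two smooth solutions with the same $v$ produce the same
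$\hat z$ from the same $w(0)$. So $\Theta$ is partially detectable by
Theorem~\ref{char}.

Suppose that $\Theta$ is not partially causal. After scaling, there are
$\omega_i=(v_0,z_i)\in\T_{\Sigma_i}$, $i=1,2$, with $|z_1-z_2|=3$. Take
$\Omega_i=\omega_i\lambda^k+\cdots$ from Lemma~\ref{kernel}(c). Multiplying by a
power of $\lambda$, we may use the same $k$ for both. Apply Lemma~\ref{lock} to
the single vector $\Omega_1$ to obtain $O\subseteq\R^s$. Fix
$g\in C_c^\infty(0,1)$ with $g^{(k)}(\frac12)=1$, and let
$g_\varepsilon(t)=\varepsilon^kg(t/\varepsilon)$. The pulses
\[
\Omega_i(\partial)g_\varepsilon=\omega_i\,g^{(k)}(t/\varepsilon)+O(\varepsilon)
\]
are supported in $(0,\varepsilon)$ and uniformly bounded as $\varepsilon\to0$.

Let $w(0)=w_0\in O$. Under either pulse, $w(t)=w_0+O(\varepsilon)$ on
$[0,\varepsilon]$. So the error at time $\varepsilon/2$ tends to $h(w_0,v_0)-z_i$
as $\varepsilon\to0$. By \eqref{lockeq} we have $|h(w_0,v_0)-z_1|\le1$, and hence
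$|h(w_0,v_0)-z_2|\ge2$. For small $\varepsilon$, the pulse of $\Sigma_2$
therefore causes an error greater than $1$ and leaves $w(\varepsilon)\in O$. By
invariance, $w(1)\in O$. Repeating the argument on $[1,2]$, $[2,3]$, and so on,
we obtain a smooth element of $\B_{\Sigma_2}$ for which the error does not tend
to zero. This contradicts (ii).

\medskip\noindent
(i)$\Rightarrow$(iii): Steps 1--3 construct an estimator with continuous $f$ and
$h$. Steps 4--7 prove its convergence, and Step~8 makes it smooth.

\step{1} \emph{Candidate models.}
Each subfamily in Definition~\ref{tame} is uniformly partially detectable; for
single systems this follows from Theorem~\ref{char}. Fix matrices $G,M$ as in
\eqref{GM} for each subfamily. By Lemma~\ref{models}, the models of its members
form a countable union of nonempty compact sets. After subdividing these sets, we
may assume that on each of them the companion matrices of the polynomials $\chi$
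satisfy a strict Lyapunov inequality with one positive definite matrix.

List the sets obtained from all subfamilies as $\mathcal K_1,\mathcal K_2,\dots$,
so that each occurs infinitely often. Let $G_i,M_i$ be the matrices belonging to
$\mathcal K_i$. Partial causality gives
$\ker G_i\cap\ker G_j\subseteq\ker(M_i-M_j)$. Hence we can choose matrices with
\begin{equation}\label{Q}
M_i-M_j=Q_{ij}G_i+Q'_{ij}G_j .
\end{equation}

\step{2} \emph{Filters and costs.}
The first group of estimator states is given by
\begin{equation}\label{filters}
\dot\tau=1,\qquad \dot\varrho=1+|v|^2,\qquad
\dot\phi_k=-\phi_k+\phi_{k-1}\ \ (1\le k\le n),\qquad
\dot\Gamma=\exp(\varrho)\,\psi\psi^\top .
\end{equation}
Here $\phi_0=v$, $b=e^{-\tau}(1,\tau,\dots,\tau^{n-1})$, and
$\psi=(\phi_0,\dots,\phi_n,b)\in\R^\kappa$. The matrix $\Gamma$ is symmetric, but
not necessarily semidefinite. Since $(\partial+1)^k\phi_n=\phi_{n-k}$, the
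derivatives of $\phi_n$ up to order $n$ are linear functions of
$\phi_0,\dots,\phi_n$, and only the one of order $n$ involves $v$ directly.

Let $\Pi_i$ be the compact set of all $\pi=(W,\chi,P,\Lambda)$ such that
$(W,\chi,P)\in\mathcal K_i$ and $\Lambda$ is a matrix with as many rows as $G_i$,
$n$ columns, and $\|\Lambda\|\le i$. Define
\[
e_\pi=W(\partial)\phi_n,\qquad \tilde e_\pi=e_\pi+\Lambda b=Z_\pi\psi,\qquad
\gamma(\pi,\Gamma)=\tr(Z_\pi\Gamma Z_\pi^\top),\qquad
\gamma_i(\Gamma)=\min_{\pi\in\Pi_i}\gamma(\pi,\Gamma).
\]
The matrix $Z_\pi$ depends continuously on $\pi$, and $e_\pi-G_iv$ is a linear
function of $\phi_1,\dots,\phi_n$. Along solutions of \eqref{filters},
\begin{equation}\label{cost}
(\partial+1)^ne_\pi=(\partial+1)^n\tilde e_\pi=W(\partial)v,\qquad
\gamma(\pi,\Gamma(t))=\gamma(\pi,\Gamma(0))+\int_0^t\exp(\varrho)|\tilde e_\pi|^2 .
\end{equation}
Fix a Borel probability measure on $\Pi_i$ with full support. Multiply it by the
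density $\max\{0,\gamma_i(\Gamma)+1-\gamma(\pi,\Gamma)\}$ and normalize. Let
$\langle\cdot\rangle_i$ be the average with respect to the resulting measure.
Averages of continuous functions of $\pi$ are continuous in $\Gamma$. Put
$\bar e_i=\langle e_\pi\rangle_i$.

\step{3} \emph{The estimator.}
Define
\begin{align*}
\sigma_i&=\sat\big(\tau(\gamma_i(\Gamma)-i)\big), &
\alpha_i&=\sat(\tau-i)\,(1-\sigma_i)\textstyle\prod_{j<i}\sigma_j,\\
\sigma_i'&=\max\{\sigma_i,\ \sat(\tau|\bar e_i|^2-1)\}, &
\beta_i&=\sat(\tau-i)\,(1-\sigma_i')\textstyle\prod_{j<i}\sigma_j' .
\end{align*}
The remaining states form the vector
$\underline\eta=(\eta,\partial\eta,\dots,\partial^{n-1}\eta)\in\R^{nr}$. Set
\begin{align}
\partial^n\eta&=\sum_i\alpha_i\,
\big\langle P(\partial)\phi_n-(\chi-\lambda^n)(\partial)\eta\big\rangle_i ,
\label{eta}\\
\hat z&=(\partial+1)^n\eta+\sum_i\alpha_i\Big(M_iv-\sum_j\beta_jQ_{ij}\bar e_i\Big).
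\label{out}
\end{align}
The derivatives on the right-hand sides are expressed through the states and
\eqref{eta}, before averaging. The factors $\sat(\tau-i)$ make all sums locally
finite. Hence \eqref{out} is a continuous function of the states and $v$, and
\eqref{eta} has the form
\begin{equation}\label{etalin}
\dot{\underline\eta}=\mathsf F(\tau,\Gamma)\,\underline\eta
+\mathsf H(\tau,\Gamma)\,(\phi_1,\dots,\phi_n)
\end{equation}
with continuous matrices $\mathsf F,\mathsf H$. The order is the one stated in
(iii). Because \eqref{filters} is triangular and \eqref{etalin} is linear,
solutions are unique and global for locally essentially bounded $v$.

\step{4} \emph{Surviving indices.}
Fix $\Sigma\in\Theta$, a pair $(v,z)\in\B_\Sigma$ with $v$ locally essentially
bounded, and an initial state of the estimator. From now on, constants may depend
on these data and on the indices $i,j$, but not on $t$ or $\pi$.

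By \eqref{cost}, $\gamma_i(\Gamma(t))$ is nondecreasing. Say that $i$
\emph{survives} if $\gamma_i(\Gamma(t))\le i$ for all $t$. Since $\tau\to\infty$,
the function $\sigma_i$ is eventually equal to $0$ if $i$ survives, and to $1$
otherwise. If $i$ survives, the sets
$\{\pi\in\Pi_i\mid\gamma(\pi,\Gamma(t))\le i\}$ are nonempty, compact, and
decreasing. Fix a point $\pi_i$ in their intersection.

A model $(W,\chi,P)$ of $\Sigma$ lies in infinitely many $\mathcal K_i$. By (M2),
the signal $W(\partial)\phi_n$ is annihilated by $(\partial+1)^n$, so it equals
$-\Lambda b$ for a constant matrix $\Lambda$. For $\pi=(W,\chi,P,\Lambda)$ we
thus have $\tilde e_\pi=0$, and $\gamma(\pi,\Gamma(t))$ is constant. Consequently
there is a surviving index $i_1$ for which we can take $\pi_{i_1}=\pi$. Let
$i_0\le i_1$ be the least surviving index. For large $t$ we have $\alpha_{i_0}=1$,
and all other $\alpha_i$ vanish.

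\step{5} \emph{Comparison of candidates.}
Let $i$ survive. For $\pi=(W,\chi,P,\Lambda)\in\Pi_i$, let $\eta_\pi$ solve
\[
\chi(\partial)\eta_\pi=P(\partial)\phi_n,\qquad \underline\eta_\pi(0)=0,
\]
and put $z_\pi=(\partial+1)^n\eta_\pi+M_iv$. Then
$\chi(\partial)(z_\pi-M_iv)=P(\partial)v$, and $z_\pi-M_iv$ is a linear function
of $\phi_1,\dots,\phi_n,\underline\eta_\pi$ with bounded coefficients. These
vectors are states of filters which are exponentially stable, uniformly in $\pi$.
Since $\int_0^t|v|^2\le\varrho(t)-\varrho(0)$, their squared norms are at most
$c(1+|\varrho|)$, and the squared norms of their derivatives are at most
$c(1+|\varrho|)\dot\varrho$.

Call $\pi\in\Pi_i$ \emph{active} at time $t$ if $\gamma(\pi,\Gamma(t))\le i+1$.
The average $\langle\cdot\rangle_i$ is concentrated on active points, and $\pi_i$
is always active. A point which is active at time $t$ is active at all earlier
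times, and by \eqref{cost} it satisfies
$\int_0^t\exp(\varrho)|\tilde e_\pi|^2\le c$. We claim that
\begin{equation}\label{within}
|z_\pi(t)-z_{\pi_i}(t)|+|e_\pi(t)-e_{\pi_i}(t)|\le\frac{c}{1+t}
\qquad\text{for all $\pi$ active at time $t$.}
\end{equation}
Let $\delta$ be either of the two differences, and let
$e=(\tilde e_\pi,\tilde e_{\pi_i})$. The direct terms $M_iv$ and $G_iv$ cancel in
$\delta$, so \eqref{keyhyp} holds with a constant independent of $\pi$ and $t$.
For the second difference, \eqref{cost} gives
$(\partial+1)^n\delta=(\partial+1)^n(\tilde e_\pi-\tilde e_{\pi_i})$. For the
first, Lemma~\ref{pair} and \eqref{cost} give an equation
$\chi^\dagger(\partial)\delta=X(\partial)e$ with $\chi^\dagger$ monic and
Hurwitz. By uniform partial detectability and compactness of $\mathcal K_i$, the
pair $(\chi^\dagger,X)$ lies in a compact set of the kind required in
Lemma~\ref{key}. That lemma proves \eqref{within}.

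Next, for any two surviving indices $i,j$,
\begin{equation}\label{across}
z_{\pi_i}-z_{\pi_j}-Q_{ij}e_{\pi_i}-Q'_{ij}e_{\pi_j}\to0 .
\end{equation}
Indeed, the direct terms in $v$ cancel by \eqref{Q}. The two plants behind
$\pi_i$ and $\pi_j$ have a common relation by Theorem~\ref{char}. Let
$\chi^\dagger$ be the Hurwitz polynomial on the left-hand side in
Lemma~\ref{pair}; it contains the factor $(\lambda+1)^n$. By that lemma and
\eqref{cost}, the function $\delta$ in \eqref{across} satisfies
$\chi^\dagger(\partial)\delta=X(\partial)(\tilde e_{\pi_i},\tilde e_{\pi_j})$ for
some polynomial matrix $X$. So Lemma~\ref{key} applies to this single pair
$(\chi^\dagger,X)$.

\step{6} \emph{Convergence of the shared filter.}
Write $\pi_*=\pi_{i_0}$, and let $\pi=(W,\chi,P,\Lambda)\in\Pi_{i_0}$ be active
at time $t$. The function $\eta_{\pi_*}-\eta_\pi$ has zero initial values, and
$(\partial+1)^n(\eta_{\pi_*}-\eta_\pi)=z_{\pi_*}-z_\pi$. We apply \eqref{within}
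at all times up to $t$. It follows that the derivatives of
$\eta_{\pi_*}-\eta_\pi$ of orders $0,\dots,n$ are bounded by $c/(1+t)$ at time
$t$. Thus, at that time,
\[
\big|\chi(\partial)\eta_{\pi_*}-P(\partial)\phi_n\big|
=\big|\chi(\partial)(\eta_{\pi_*}-\eta_\pi)\big|\le\frac c{1+t}.
\]
For large $t$, equation \eqref{eta} reads
$\langle\chi(\partial)\eta-P(\partial)\phi_n\rangle_{i_0}=0$. Averaging the last
estimate and subtracting, we obtain
\[
\big\langle\chi(\partial)(\eta-\eta_{\pi_*})\big\rangle_{i_0}\to0 .
\]
This is a linear time-varying equation of order $n$ for $\eta-\eta_{\pi_*}$ with
vanishing forcing. Its companion matrix is an average of companion matrices from
$\mathcal K_{i_0}$, so it satisfies the Lyapunov inequality of Step~1. Hence the
derivatives of $\eta-\eta_{\pi_*}$ of orders $0,\dots,n$ tend to zero, and
\begin{equation}\label{base}
(\partial+1)^n\eta+M_{i_0}v-z_{\pi_{i_0}}\to0 .
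\end{equation}

\step{7} \emph{Convergence of the estimate.}
By \eqref{within}, $\bar e_j-e_{\pi_j}=O(1/t)$ for each surviving $j$. Since
$e_{\pi_{i_1}}=-\Lambda b$ decays exponentially, $\tau|\bar e_{i_1}|^2\to0$. Thus
$\sigma'_{i_1}=0$ for large $t$. At such times $\sum_j\beta_j=1$, and $\beta_j>0$
only if $j\le i_1$, $j$ survives, and $|\bar e_j|^2\le2/\tau$. In particular,
$\beta_je_{\pi_j}\to0$ for each of the finitely many surviving $j\le i_1$. Sum
over these $j$ and use \eqref{out}, \eqref{base}, and then \eqref{across} twice:
\begin{align*}
\hat z&=\sum_j\beta_j\big(z_{\pi_{i_0}}-Q_{i_0j}e_{\pi_{i_0}}\big)+o(1)
=\sum_j\beta_j\big(z_{\pi_j}+Q'_{i_0j}e_{\pi_j}\big)+o(1)\\
&=\sum_j\beta_j\big(z_{\pi_{i_1}}+(Q_{ji_1}+Q'_{i_0j})e_{\pi_j}
+Q'_{ji_1}e_{\pi_{i_1}}\big)+o(1)=z_{\pi_{i_1}}+o(1).
\end{align*}
By (M2), $z_{\pi_{i_1}}-z$ is annihilated by a Hurwitz polynomial in $\partial$.
Hence $\hat z-z\to0$.

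\step{8} \emph{Smoothness.}
The equations \eqref{filters} are smooth. By a partition of unity, choose smooth
functions $\tilde{\mathsf F},\tilde{\mathsf H}$ of $(\tau,\varrho,\Gamma)$ and a
smooth output map which differ from $\mathsf F$, $\mathsf H$, and \eqref{out} by
at most $(1+\varrho^2)^{-1}$. Solutions remain global. From the same initial
state, the states \eqref{filters} are unchanged, and the change $\Delta$ of
$\underline\eta$ satisfies
\[
\dot\Delta=\tilde{\mathsf F}\Delta+(\tilde{\mathsf F}-\mathsf F)\underline\eta
+(\tilde{\mathsf H}-\mathsf H)(\phi_1,\dots,\phi_n).
\]
The forcing is $O(\varrho^{-3/2})$ by Steps 5 and 6. For large $t$, the matrix
$\tilde{\mathsf F}$ satisfies a uniform strict Lyapunov inequality, because
$\mathsf F$ does. So $\Delta\to0$. The map \eqref{out} is affine in
$\underline\eta$, with a coefficient that is bounded for large $t$. Therefore the
change of $\hat z$ tends to zero, and the proof is complete.
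\end{proof}

\begin{corollary}\label{single}
For a single system $\Sigma$, the following statements are equivalent:
(a) $\Sigma$ is partially causal detectable in the sense of \cite{JBT};
(b) $\Sigma$ has a linear estimator as in Theorem~\ref{jbt};
(c) $\{\Sigma\}$ has a functional ODE estimator \eqref{nonlin};
(d) $\{\Sigma\}$ is partially causal detectable.
\end{corollary}

\begin{proof}
The equivalence of (a) and (b) is Theorem~\ref{jbt}. The implication
(b)$\Rightarrow$(c) is trivial, and (c)$\Rightarrow$(d) follows from
Theorem~\ref{main}. Under (d), $\Sigma$ has a model by Lemma~\ref{models}. The
observer canonical form of $\chi(\partial)(\hat z-Mv)=P(\partial)v$ is a system
\eqref{lin} with $\chi(\partial)(\hat z-z)=0$. This proves (b).
\end{proof}

\begin{remark}
Theorem~\ref{main} is an existence result for exact measurements. The states
$\tau$ and $\varrho$ are unbounded, and $\Gamma$ may be. We claim no robustness
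to measurement noise. Example~\ref{ex:two} shows that tolerance of vanishing
noise is in general impossible under condition (i).
\end{remark}

\section{Illustrative examples}\label{sec:ex}

\begin{example}[Differentiating the output of an unknown plant]\label{ex:diff}
Consider
\[
\dot\xi=A_0\xi+B_0u,\qquad y=C_0\xi,\qquad z=\dot y .
\]
This is a system \eqref{dls} with semistate $(\xi,z)$ and the algebraic equation
$0=C_0A_0\xi-z+C_0B_0u$. From \eqref{laurent}, its jump space is
$\{(u,0,C_0B_0u)\}$. Let $\Theta$ be any set of such systems of the same size.
Then \emph{a functional ODE estimator for $\Theta$ exists if, and only if,
$C_0B_0$ is the same for all members.}

Necessity is partial causality. For sufficiency, enlarge $\Theta$ to the closed
set of all systems of this size with the given value of $C_0B_0$. All of them
have the relation $z=\partial y$ and the same jump space. So this family is tame
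and partially causal detectable. For instance, one smooth ODE asymptotically
differentiates the output of every plant of a given order with $C_0B_0=0$, for
all locally bounded inputs. In contrast, the two plants $\dot y=u$ and
$\dot y=2u$ have no common estimator.
\end{example}

\begin{example}[Linear estimators are not enough]\label{ex:two}
By Example~\ref{ex:diff}, the plants $\ddot y=u$ and $\ddot y=2u$ have a common
smooth estimator for $z=\dot y$. Let $g(t)=\sin(t^2)/\sqrt{1+t^2}$. The triples
$(u,y,z)=(\ddot g,g,\dot g)$ and $(\ddot g,2g,2\dot g)$ are solutions of the
first and the second plant, respectively. Their measurements differ by
$(0,g)\to0$, while their functionals differ by $\dot g\not\to0$. Hence no
estimator for this family converges under all vanishing measurement errors.

A linear estimator \eqref{lin} would do so. Indeed, the zero solution shows that
$Re^{Nt}\to0$, necessarily at an exponential rate, so a vanishing change of $v$
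causes a vanishing change of $\hat z$. Thus this family has no linear estimator.
\end{example}

\begin{example}[Full-state estimation]
Let $\dot x=A_0x+B_0u+F(\Delta_1x+\Delta_2u)$, $y=C_0x$, and $z=x$, where the
constant matrices $\Delta_1,\Delta_2$ are completely unknown. Suppose that
$\left[\begin{smallmatrix}\lambda I-A_0&-F\\C_0&0\end{smallmatrix}\right]$ has
full column rank on $\Cp$. Lemma~\ref{det}, applied to this pencil and the matrix
$[\,I\ \ 0\,]$, provides one relation for all members. The jump space is always
$\{(u,0,0)\}$. So the family is tame, and Theorem~\ref{main} yields a smooth
estimator. The condition $\rank C_0F=\rank F$, which linear unknown input
observers require \cite{Hau}, is not needed.
\end{example}

\begin{example}[Tameness cannot be omitted]\label{ex:cantor}
For $\theta$ in the compact space $\Xi=\{0,1\}^{\mathbb N}$, put
\[
a_\theta(\lambda)=\sum_{j\ge1}\theta_j3^{-j}(\lambda+9^{-j})^2,\qquad
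k_\theta=\sum_{j\ge1}\theta_j3^{-j}.
\]
Consider the state space systems of order three given by
\[
(\partial+1)^3\xi=u,\qquad y=a_\theta(\partial)\xi,\qquad z=k_\theta\xi .
\]
They form a compact family with the constant jump space $\{(u,0,0)\}$.

This family is partially detectable. If two solutions $\xi,\xi'$ for
$\theta,\theta'$ have the same $(u,y)$, then $\xi-\xi'$ and its derivatives decay
exponentially. This settles the case $\theta=\theta'$. Otherwise, the first digit
in which $\theta$ and $\theta'$ differ determines the sign of all three
coefficients of $a_\theta-a_{\theta'}$. So this quadratic polynomial is Hurwitz.
From $(a_\theta-a_{\theta'})(\partial)\xi=a_{\theta'}(\partial)(\xi'-\xi)$ we get
$\xi\to0$ and $\xi'\to0$.

Nevertheless, there is no estimator. Suppose there is one, and apply
Lemma~\ref{lock} with $\Omega_\theta=((\lambda+1)^3,a_\theta,k_\theta)$. Fix
$(\theta,w_0)\in O$, and let $\theta^j$ be $\theta$ with digit $j$ changed. Put
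\[
g_j(t)=\vartheta_j(t)\,3^{2-j}\,t\exp(-9^{-j}t),
\]
where $\vartheta_j\in C_c^\infty(0,\infty)$ equals $1$ near $[1,9^j]$ and is
independent of $j$ on $[0,1]$. For $\xi=g_j$, the plants $\theta$ and $\theta^j$
give the same measurements on $[1,9^j]$. Their functionals differ by
$9\exp(-1)>2$ at $t=9^j$. On $[0,1]$, both measured signals tend to zero
uniformly as $j\to\infty$.

Let $w_1$ be the state reached from $w_0$ at time $1$ with $v=0$. Solve the
estimator equation backward from $w(1)=w_1$ with each of the two signals. For
large $j$ this gives initial states $w_0^j$ and $\tilde w_0^j$, which tend to
$w_0$. Hence $(\theta,w_0^j)$ and $(\theta^j,\tilde w_0^j)$ lie in $O$ for large
$j$. Both runs produce the same $\hat z(9^j)$, which contradicts \eqref{lockeq}.
\end{example}

\section{Conclusion}\label{sec:con}
We have extended the equivalence between partial causal detectability and the
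existence of a functional ODE estimator from one known plant to tame families of
plants, and from linear to nonlinear estimators, for exact and locally bounded
measurements. The criterion consists of the pairwise rank conditions of
Theorem~\ref{char}, and its necessity holds for every family.
Example~\ref{ex:cantor} shows that these conditions alone do not suffice for all
compact families. We do not claim that tameness is necessary, and an exact
criterion for families which are not tame remains open. We also do not know the
least possible order of the estimator.

\end{document}
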